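# Computing Jordan chains of known structure to optimal first-order accuracy by linear solves

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm that recovers all the Jordan chains of a defective eigenvalue $\lambda_0$ of an $n\times n$ matrix $A_0$, for any known block sizes. Its data are a matrix $A_\varepsilon$ within Frobenius distance $\varepsilon$ of $A_0$ and a shift $\mu$ within $\delta$ of $\lambda_0$. It accesses $A_\varepsilon$ only through linear solves with $A_\varepsilon-\mu$ and its adjoint. Let $m$ be the multiplicity of $\lambda_0$ and $\kappa$ the condition number of the chains. If $\theta=\kappa(\varepsilon+\sqrt m\,\delta)\le 1/200$, then in exact arithmetic and with high probability the relative error is at most $(1+40\theta)\kappa\varepsilon$. For fixed $m$, the number of solves is polylogarithmic in $n$ and logarithmic in $\delta/\varepsilon$. No algorithm has a smaller worst-case first-order constant near any $A_0$. We also give examples, including $2\times2$ blocks, on which every method that returns a basis of an invariant subspace of $A_\varepsilon$ is less accurate by an unbounded factor.

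## 1. Introduction

This paper determines the first-order accuracy with which the Jordan chains of a large matrix can be recovered from inexact data, and attains it with linear solves at a single shift. The problem arises at exceptional points of discretized physical operators, where the limiting behavior is expressed through Jordan chains but only a nearby matrix is available [1]. Let $\lambda_0$ be a defective eigenvalue of $A_0\in\mathbb C^{n\times n}$ with algebraic multiplicity $m$. Let $J$ be the nilpotent $m\times m$ Jordan matrix formed from all its blocks. The chains are the columns of a *Jordan basis*, that is, a full-rank solution of
$$A_0X_0=X_0(\lambda_0+J). \tag{1}$$
We are given $J$, a matrix $A_\varepsilon=A_0+E$, a shift $\mu$ that is not an eigenvalue of $A_\varepsilon$, and a number $\delta$, where
$$\|E\|_F\le\varepsilon,\qquad |\mu-\lambda_0|\le\delta,\qquad \varepsilon>0.$$
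Throughout, $\omega=\varepsilon+\sqrt m\,\delta$.

Hernández, Pick and Johnson [1, Theorem 1] obtained $O(\varepsilon)$ accuracy for one $2\times2$ block, by computing an invariant subspace of $A_\varepsilon$ and constructing a chain inside it. Their theorem specifies neither the constant nor the range of $\varepsilon$. We treat every Jordan structure, obtain the best possible first-order constant, and give a range that depends on $A_0$ only through that constant and $m$. There are two stages. In Sec. 2, inverse iteration on a family of Sylvester operators produces a rough basis from random vectors. In Sec. 3, constrained least-squares steps refine it. Sec. 4 counts the solves and compares the result with invariant-subspace methods, and the Appendix contains the lower bounds.

Jordan bases are not unique, so we measure errors in a way that needs no normalization. For a full-rank $X\in\mathbb C^{n\times m}$ with pseudoinverse $X^\dagger$, define the inner-product norm $\|Y\|_X=\|YX^\dagger\|_F$, with distance $\operatorname{dist}_X$. Let $\mathcal K$ be the space of all solutions of (1), and set
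$$\operatorname{err}(X)=\operatorname{dist}_X(X,\mathcal K).$$
If $\operatorname{err}(X)<1$, then $(I+W)X$ is an exact Jordan basis for some $W$ with $\|W\|_F=\operatorname{err}(X)$. Thus $\operatorname{err}(X)$ bounds the relative error of every column, however differently the columns are scaled. Linearizing (1) at a Jordan basis gives
$$D(\xi,Y)=A_0Y-Y(\lambda_0+J)-\xi X_0 .$$
The *condition numbers* $\kappa$ and $\kappa_\lambda$ are the smallest constants such that, for all $\xi$ and $Y$,
$$\operatorname{dist}_{X_0}(Y,\mathcal K)\le\kappa\,\|D(\xi,Y)\|_{X_0},\qquad |\xi|\le\kappa_\lambda\|D(\xi,Y)\|_{X_0}. \tag{2}$$
When $\kappa\omega\le1/200$, Theorem 1 gives, with high probability, errors of at most $(1+40\kappa\omega)\kappa\varepsilon$ in the chains and $(1+40\kappa\omega)\kappa_\lambda\varepsilon$ in the eigenvalue.

That a multiple eigenvalue has finite sensitivity when its multiplicity is preserved goes back to Kahan [2]. Mailybaev [3] finds the nearest matrix with one block of a given size by Newton's method, with a Schur decomposition at each step. Akinola, Freitag and Spence [4] use bordered systems to locate a $2\times2$ block in a parameter-dependent matrix. The closest results are those of Zeng and Li [5], who prove regularity and local Gauss–Newton convergence for any known structure, and of Zeng [6]. The latter defines a condition number for a defective eigenvalue from the Jacobian at an orthonormalized chain, and shows that it can be small when the spectral projector is large. Definition (2) follows that idea, and our second stage is a fixed-shift variant of those Gauss–Newton iterations. Local $O(\varepsilon)$ accuracy for general structures is therefore not new, and a method that converges to the nearest matrix with the given structure should be expected to share our first-order constant. What we add is a guarantee from a random start, using few linear solves, on an explicit range governed by $\kappa$, together with matching lower bounds on the error. The first stage draws on the use of Sylvester kernels in nearness problems [7], on the classical residual bound for inverse iteration [8], and on the analysis of Gaussian starting blocks [9].

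## 2. Finding a starting basis

In this section we construct a matrix $X$ with $\operatorname{err}(X)=O(\kappa\omega)$. We first record some elementary facts. For any $n\times n$ matrix $M$ and any invertible $S$,
$$\|MY\|_X\le\|M\|_2\|Y\|_X,\qquad \|MX\|_X\le\|M\|_F,\qquad \|YS\|_{XS}=\|Y\|_X. \tag{3}$$
If $\|X'-X\|_X\le a<1$, then $(1-a)^2X^*X\preceq X'^*X'\preceq(1+a)^2X^*X$. Hence $X'$ has full rank and
$$(1-a)\|Y\|_{X'}\le\|Y\|_X\le(1+a)\|Y\|_{X'}. \tag{4}$$
We also use a standard property of principal angles. If two subspaces have equal dimension and every unit vector of one lies within distance $s$ of the other, then their orthogonal projectors differ by at most $s$.

Let $\mathcal Z$ be the space of matrices commuting with $J$, let $d=\dim\mathcal Z\le m^2$, and let $h$ be the size of the largest block. The columns of any solution of (1) lie in the generalized eigenspace, so $\mathcal K=X_0\mathcal Z$. By (3), the condition numbers do not depend on the choice of $X_0$, and $\operatorname{err}(XZ)=\operatorname{err}(X)$ for invertible $Z\in\mathcal Z$.

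To see that the condition numbers are finite, take $V$ with $VX_0=I$ and $VA_0=(\lambda_0+J)V$. If $D(\xi,Y)=0$, then $J(VY)-(VY)J=\xi I$. Taking traces gives $\xi=0$, so $\ker D=\{0\}\times\mathcal K$.

The matrix $F=(A_\varepsilon-\mu)-(A_0-\lambda_0)$ satisfies
$$\|F\|_2\le\omega,\qquad \|FX_0\|_{X_0}\le\omega. \tag{5}$$
Our upper bounds use only $\|E\|_2\le\varepsilon$ and $\|EX_0\|_{X_0}\le\varepsilon$, so they also hold with $\varepsilon=\sqrt m\,\|E\|_2$.

For $T$ similar to $J$, define $L_TY=(A_\varepsilon-\mu)Y-YT$. With $B=(A_\varepsilon-\mu)^{-1}$, and with adjoints taken in the Frobenius inner product,
$$L_T^{-1}R=\sum_{j=0}^{h-1}B^{j+1}RT^j,\qquad L_T^{-*}R=\sum_{j=0}^{h-1}(B^*)^{j+1}R\,(T^*)^j. \tag{6}$$
The *backward error* $\beta(X)=\|L_JX\|_X$ is the smallest Frobenius norm of a change in $A_\varepsilon$ that makes the columns of $X$ exact chains at $\mu$. It is at least $\sigma_{\min}(A_\varepsilon-\mu)>0$. If $T=SJS^{-1}$, then (3) gives
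$$\beta(YS)=\|L_TY\|_Y\le\|L_TY\|_F/\sigma_{\min}(Y). \tag{7}$$

We would like to run inverse iteration on $L_T^*L_T$, where $T$ represents $A_0-\lambda_0$ in an orthonormal basis of the generalized eigenspace. This $T$ is unknown. However, (6) is polynomial in $T$ and $T^*$, so all the large solves can be done before $T$ is chosen.

> **Algorithm 1** for finding a starting basis, with depth $q\ge1$.
> 1. Set $p=\min(n,2md)$. Let $Q$ be an orthonormal basis for the range of an $n\times p$ standard complex Gaussian matrix $G$.
> 2. For $i=1,\dots,q$, use (6) to compute the *trial matrix* $Y_i(T,C)=(L_T^*L_T)^{-i}(QC)$ as a polynomial in the entries of $T$, $\overline T$ and $C\in\mathbb C^{p\times m}$.
> 3. Among the full-rank matrices $X=Y_i(SJS^{-1},C)\,S$, return one for which $\beta(X)$ is at most twice the infimum.

The number of variables in Step 3 is bounded in terms of $m$ alone. Sec. 4 explains how to carry out this step, and when a small SVD can replace it.

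The trial matrices have the following property.

**(P)** For any $V$, the minimizer of $\|(L_T^*L_T)^{i/2}Y\|_F$ subject to $Q^*Y=Q^*V$ is a trial matrix $Y_i(T,C)$, and it depends linearly on $V$.

Indeed, at the minimizer $(L_T^*L_T)^iY$ is orthogonal to $\{W:Q^*W=0\}$, so it has the form $QC$. The constraint in (P) keeps the columns of $Y$ independent, which a small residual alone would not do.

**Lemma 1.** *Let $0<\alpha<1$ and $\gamma=\sqrt{\alpha/n}$, and let $X$ be the output of Algorithm 1. Each of the following holds with probability at least $1-\alpha$.*

*(a) For any fixed full-rank $\hat X$, we have $\beta(X)\le2\beta(\hat X)/\gamma$. In particular $\beta(X)\le 2\sqrt{n/\alpha}\;\omega$, with no smallness or conditioning assumption.*

*(b) If $\kappa\omega\le\theta\le1/200$ and $(2\theta)^q\le\gamma/10$, then $\beta(X)\le4\omega$ and $\operatorname{err}(X)\le6\theta$.*

Part (a) extends the $\sqrt n$ residual bound of inverse iteration from eigenvectors to arbitrary Jordan structures. The proof of the lemma uses two propositions.

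**Proposition 1.** *Fix a subspace of $\mathbb C^n$ of dimension $k\le md$. With probability at least $1-\alpha$, every $v$ in it satisfies $\|Q^*v\|\ge\gamma\|v\|$.*

*Proof.* If $p=n$, then $Q$ is unitary. Otherwise $p\ge2k$. Let $N$ be an orthonormal basis of the subspace, and write $G=NG_1+N_\perp G_2$ with $G_1,G_2$ independent Gaussian matrices. Each diagonal entry of $(G_1G_1^*)^{-1}$ is the reciprocal of the squared distance from one row of $G_1$ to the span of the others. That squared distance has the Gamma$(p-k+1)$ distribution, so the entry has mean $1/(p-k)$. Therefore
$$\mathbb E\|GG_1^\dagger\|_F^2=k+(n-k)\frac{k}{p-k}\le n .$$
By Markov's inequality, $\|GG_1^\dagger\|_F\le1/\gamma$ with probability at least $1-\alpha$. For $v=Nc$, the vector $y=GG_1^\dagger c$ lies in the range of $Q$, and
$$\|v\|^2=v^*y\le\|Q^*v\|\,\|y\|\le\|Q^*v\|\,\|v\|/\gamma. \qquad\square$$

The second proposition converts backward error into forward error. It does not assume that $X$ is already near a Jordan basis.

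**Proposition 2.** *If $X$ has full rank and $\eta=\kappa(\beta(X)+\omega)<1/2$, then $\operatorname{err}(X)\le\eta/(1-2\eta)$.*

*Proof.* Set $\Delta=F-(L_JX)X^\dagger$, so that $(A_0-\lambda_0+\Delta)X=XJ$. By (3) and (5), both $\|\Delta\|_2$ and $\|\Delta X_0\|_{X_0}$ are at most $\eta/\kappa$. Every $Y\in X\mathcal Z$ satisfies $D(0,Y)=-\Delta Y$, and hence
$$\operatorname{dist}_{X_0}(Y,\mathcal K)\le\kappa\|\Delta Y\|_{X_0}\le\eta\|Y\|_{X_0}.$$
The projection of $X\mathcal Z$ onto $\mathcal K$, orthogonal for $\|\cdot\|_{X_0}$, is therefore injective. Both spaces have dimension $d$, so it is onto. Thus $XZ=X_0+W$ for some $Z\in\mathcal Z$ and $W\perp\mathcal K$.

The number $w=\|W\|_{X_0}$ satisfies $w\le\kappa\|\Delta(X_0+W)\|_{X_0}\le\eta(1+w)$, so $w\le\eta/(1-\eta)<1$. By (4), $Z$ is invertible and
$$\operatorname{err}(X)=\operatorname{err}(XZ)\le\frac{w}{1-w}\le\frac{\eta}{1-2\eta}.\qquad\square$$

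*Proof of Lemma 1.* (a) Take a QR factorization $\hat X=US$ and put $T=SJS^{-1}$, so that $\beta(\hat X)=\|L_TU\|_F$. Apply (P) with $i=1$ and $V=U$. The resulting trial matrix has $\|L_TY\|_F\le\beta(\hat X)$. On the event of Proposition 1 for the range of $U$,
$$\sigma_{\min}(Y)\ge\sigma_{\min}(Q^*Y)=\sigma_{\min}(Q^*U)\ge\gamma .$$
The first claim follows from (7). For the second, take $\hat X=X_0$ and use (5).

(b) Take a QR factorization $X_0=US$, and put $T=SJS^{-1}$, $L=L_T$ and $M=L^*L$. In this part, matrices carry the Frobenius norm.

By (2) and (3), the operator $Y\mapsto(A_0-\lambda_0)Y-YT$ has a $d$-dimensional kernel, and its nonzero singular values are at least $1/\kappa$. By (5), $L$ differs from this operator by at most $\omega$, and $\|LU\|\le\omega$. Hence $L$ has $d$ singular values at most $\omega$, and the others are at least $s=1/\kappa-\omega$. Put $\tau=\omega/s\le2\theta\le0.01$.

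Let $\mathcal V$ be the right singular space of the $d$ small singular values, with orthogonal projector $\Pi$. Then
$$\|U-\Pi U\|\le\tau,\qquad \|L\Pi U\|\le\omega,\qquad \|M^{q/2}\Pi U\|\le\omega^q.$$
The columns of the elements of $\mathcal V$ span a space of dimension at most $md$, which does not depend on $Q$. We work on the event of Proposition 1 for this space.

Apply (P) to $\Pi U$ with $i=q$. Write the resulting trial matrix as $Y=\Pi U+V+W$, with $V\in\mathcal V$ and $W\perp\mathcal V$. Since $\|M^{q/2}W\|\le\|M^{q/2}Y\|\le\omega^q$,
$$\|W\|\le\tau^q,\qquad \|LW\|\le\omega\tau^{q-1}\le\omega .$$
The constraint gives $Q^*V=-Q^*W$, so $\|V\|\le\tau^q/\gamma\le0.1$. Consequently $\|Y-U\|\le0.12$ and $\sigma_{\min}(Y)\ge0.88$. Also
$$\|LY\|^2=\|L(\Pi U+V)\|^2+\|LW\|^2\le(1.1^2+1)\,\omega^2 .$$
By (7), $\beta(YS)\le1.7\omega$, so the output has $\beta(X)\le4\omega$. Proposition 2 then gives $\operatorname{err}(X)\le5\theta/(1-10\theta)\le6\theta$. $\square$

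## 3. Refining the Jordan chains

The starting basis still carries the error of the shift, which may be far larger than $\varepsilon$. Algorithm 2 removes that error without changing the shift. Corrections are taken orthogonal to $X\mathcal Z$, because directions in that space only renormalize the chains.

> **Algorithm 2** for refining the chains, with $t\ge1$ steps.
> 1. Let $X$ be the output of Algorithm 1.
> 2. Define the affine residual $r(\lambda,Y)=L_JY-(\lambda-\mu)X$.
> 3. Find $(\lambda',X')$ minimizing $\|r(\lambda',X')\|_X$ subject to $|\lambda'-\mu|\le\delta$ and $X'-X\perp X\mathcal Z$, with orthogonality taken for $\|\cdot\|_X$.
> 4. Replace $X$ by $X'$ and go to Step 2. After $t$ steps, return $(\lambda_\varepsilon,X_\varepsilon)=(\lambda',X')$.

The minimum in Step 3 exists because $L_J$ is invertible and the disc is compact. The rest of this section proves our main result.

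**Theorem 1.** *Let $\lambda_0$ be a defective eigenvalue of $A_0$ with any Jordan structure $J$, and let $A_\varepsilon,\mu,\delta$ be as in Sec. 1. Suppose that*
$$\kappa(\varepsilon+\sqrt m\,\delta)\le\theta\le\tfrac1{200},$$
*that $0<\alpha<1$, and that the positive integers $q,t$ satisfy*
$$(2\theta)^q\le\tfrac1{10}\sqrt{\alpha/n},\qquad (4\kappa\delta)^t\le\tfrac12\kappa\varepsilon .$$
*Then, in exact arithmetic and with probability at least $1-\alpha$, Algorithms 1 and 2 return $(\lambda_\varepsilon,X_\varepsilon)$ with*
$$\operatorname{err}(X_\varepsilon)\le(1+40\theta)\,\kappa\varepsilon,\qquad |\lambda_\varepsilon-\lambda_0|\le(1+40\theta)\,\kappa_\lambda\varepsilon. \tag{8}$$

The value of $\kappa$ need not be known. Under the first hypothesis, it suffices to take
$$q\ge\tfrac12+\tfrac14\log_{10}(n/\alpha),\qquad t\ge1+\log_{50}\max(1,8\delta/\varepsilon). \tag{9}$$
For example, $q=3$ covers $n=10^8$ with $\alpha=0.01$.

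For one $2\times2$ block, write $X_\varepsilon=(x,j)$. The normalization $\|x\|=1$, $x^*j=0$ of [1] is a right multiplication by an invertible element of $\mathcal Z$, so it leaves $\operatorname{err}$ unchanged. Normalizing the nearby exact chain then changes each of its vectors by a relative amount $O(\operatorname{err}(X_\varepsilon))$. Thus (8) gives the errors considered in [1] the relative bound $O(\kappa\varepsilon)$, with an absolute constant.

To prove Theorem 1 we analyze one step and then iterate.

**Lemma 2.** *Suppose $\kappa\omega\le\theta\le1/200$ and $e=\operatorname{err}(X)\le6\theta$. Then Step 3 of Algorithm 2 produces a full-rank $X'$ with $\operatorname{err}(X')\le6\theta$ and*
$$\operatorname{err}(X')\le(1+32\theta)\kappa\varepsilon+4\kappa\delta e,\qquad |\lambda'-\lambda_0|\le\kappa_\lambda\big[(1+14\theta)\varepsilon+3.2\,\delta e\big].$$

*Proof.* We first find an exact Jordan basis that is feasible in Step 3. There is a $W$ with $\|W\|_F=e$ and $(I+W)X\in\mathcal K$. For $Z\in\mathcal Z$ we have $(I+W)XZ\in\mathcal K$ and $\|WXZ\|_X\le e\|XZ\|_X$. So the orthogonal projectors onto $X\mathcal Z$ and $\mathcal K$ differ by at most $e$, and
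$$\operatorname{dist}_X(Y,\mathcal K)\ge\sqrt{1-e^2}\,\|Y\|_X\qquad\text{for all }Y\perp X\mathcal Z. \tag{10}$$
In particular, $\mathcal K$ and $(X\mathcal Z)^\perp$ are complementary, so there is an $X_0\in\mathcal K$ with $X_0-X\perp X\mathcal Z$. By (10) and $e\le0.03$,
$$a:=\|X_0-X\|_X\le e/\sqrt{1-e^2}\le1.001\,e\le6.01\,\theta .$$
By (4), $X_0$ is a Jordan basis. We use this basis in $D$.

The pair $(\lambda_0,X_0)$ is feasible, and its residual is $r_0=EX_0+(\lambda_0-\mu)(X_0-X)$. By (4),
$$\|r_0\|_X\le(1+a)\varepsilon+\delta a .$$
The residual $r'=r(\lambda',X')$ has least norm in a convex set containing $r_0$. Hence $\operatorname{Re}\langle r',r_0-r'\rangle_X\ge0$, which gives
$$\|r'-r_0\|_X\le\|r_0\|_X .$$

Put $Y=X'-X_0$ and $\xi=\lambda'-\lambda_0$, so that $Y\perp X\mathcal Z$ and $|\xi|\le2\delta$. Direct subtraction gives
$$r'-r_0=D(\xi,Y)+FY+\xi(X_0-X).$$
Write $b=\|D(\xi,Y)\|_{X_0}$ and $y=\|Y\|_X$. The last three displays, with (4) and (5), yield
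$$(1-a)b\le(1+a)\varepsilon+3\delta a+\omega y. \tag{11}$$
On the other hand, (10), (4) and (2) give
$$y\le\frac{1+a}{\sqrt{1-e^2}}\,\kappa b\le(1+7\theta)\kappa b .$$
Thus $\omega y\le1.04\,\theta b$, and (11) becomes $(1-7.05\theta)b\le(1+6.01\theta)\varepsilon+3.003\,\delta e$. Since $\theta\le1/200$,
$$b\le(1+14\theta)\varepsilon+3.2\,\delta e. \tag{12}$$
The eigenvalue bound now follows from (2).

Inequality (12) also gives $\kappa b\le1.07\theta$. So $y\le1.11\theta$ and $\|X'-X\|_X\le a+y\le8\theta$. By (4), $X'$ has full rank and
$$\operatorname{err}(X')\le\|Y\|_{X'}\le\frac{y}{1-8\theta}\le(1+16\theta)\kappa b .$$
This is less than $6\theta$, and substituting (12) gives the remaining bound. $\square$

*Proof of Theorem 1.* Let $e_j$ be the error after $j$ steps. By Lemma 1(b), $e_0\le6\theta$ with probability at least $1-\alpha$. On that event Lemma 2 applies at every step, and
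$$e_j\le\frac{1+32\theta}{1-4\theta}\,\kappa\varepsilon+6\theta(4\kappa\delta)^j\le(1+37\theta)\kappa\varepsilon+6\theta(4\kappa\delta)^j .$$
At $j=t$ the last term is at most $3\theta\kappa\varepsilon$, which proves the first bound in (8).

The condition on $t$ also gives $\delta(4\kappa\delta)^{t-1}\le\varepsilon/8$. Therefore $3.2\,\delta e_{t-1}\le(3.8+2.4)\theta\varepsilon$, and Lemma 2 gives $|\lambda_\varepsilon-\lambda_0|\le(1+21\theta)\kappa_\lambda\varepsilon$. $\square$

## 4. Implementation

In this section we count the work, give a simpler starting procedure, and compare our accuracy with that of invariant-subspace methods. A *solve* is an application of $B$ or $B^*$ to a vector, so one sparse factorization serves the whole computation.

A step of Algorithm 2 takes $m(h+1)$ solves, which is six for a $2\times2$ block. Take a QR factorization $X=US$, and write $T=SJS^{-1}$, $X'=YS$, $\zeta=\lambda'-\mu$ and $R=L_TY-\zeta U$. Step 3 minimizes $\|R\|_F$ subject to $|\zeta|\le\delta$ and the $d$ independent equations
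$$\langle L_T^{-*}(UZ),\,R+\zeta U\rangle=\langle UZ,U\rangle,$$
where $Z$ runs over a basis of the matrices commuting with $T$. By (6), these equations require only $(B^*)^jU$ for $1\le j\le h$. Their minimum-norm solution has the form $R_0+\zeta R_1$, and the best $\zeta$ is the projection of an unconstrained minimizer onto the disc. Since $T$ is strictly upper triangular, $Y=L_T^{-1}(R+\zeta U)$ takes $m$ more solves.

Expanding (6) directly, Step 2 of Algorithm 1 takes at most $p(h+h^2+\dots+h^{2q})$ solves. For large $q$, one collects monomials after each application of (6). Every intermediate polynomial is linear in $C$ and has degree less than $2qh$ in the $2m^2$ entries of $T$ and $\overline T$. It therefore has at most $pm(2qh)^{2m^2}$ coefficients. Each of the $2q$ applications costs at most $mh$ solves per coefficient, so the total is polynomial in $q$ for fixed $m$.

Step 3 of Algorithm 1 needs no solves. With $Y=Y_i(T,C)$ and the already computed $R=L_TY$, the matrix $YS$ is admissible and has $\beta(YS)^2\le b$ exactly when
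$$TS=SJ,\qquad \det S\ne0,\qquad \det(Y^*Y)>0,\qquad \operatorname{tr}\big(R^*R\operatorname{adj}(Y^*Y)\big)\le b\det(Y^*Y).$$
For fixed $m$, these are boundedly many polynomial conditions of degree $O(q)$ in boundedly many real variables. For such a system, a cylindrical algebraic decomposition, with a sample point in each cell, takes a number of arithmetic operations polynomial in the degree [10, Ch. 11]. Projection onto $b$ gives the infimum, and a sample point with $b$ four times that value gives the output. As with an SVD, we regard roots of univariate polynomials as exactly computable.

For fixed $m$, the least choices in (9) therefore need $\operatorname{polylog}(n/\alpha)+O(\log(2+\delta/\varepsilon))$ solves. The remaining arithmetic is $n$ times a quantity of the same form.

The cost of the algebraic search grows very quickly with $m$. It is needed here only to make the range in Theorem 1 uniform in $A_0$. In the setting of [1], where $A_0$ is fixed and the errors tend to zero, ordinary linear algebra suffices.

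> **Algorithm 3** for finding a starting basis with a small SVD.
> 1. Draw $Q$ as in Algorithm 1, and form the $pm$-dimensional space of trial matrices $Y_1(J,C)$. This takes at most $p(h+h^2)$ solves.
> 2. Let $\mathcal S$ be spanned by right singular vectors for the $d$ smallest singular values of $L_J$ restricted to this space.
> 3. Return the orthogonal projection $X=P_{\mathcal S}G'$ of an independent $n\times m$ standard complex Gaussian matrix $G'$.

**Proposition 3.** *Fix $A_0$ and $0<\alpha<1/2$. There is a constant $c\ge\kappa$, depending on both, with the following property. If $\theta=c\,\omega\le1/200$ and $t$ is as in Theorem 1, then Algorithm 2 started from Algorithm 3 satisfies (8) with probability at least $1-2\alpha$.*

*Proof.* We use Frobenius norms and work on the event of Proposition 1 for the generalized eigenspace. For $V\in\mathcal K$, property (P) gives a trial matrix $Y$, linear in $V$, with $\|Y\|\ge\gamma\|V\|$ and $\|L_JY\|\le\|FV\|\le\omega\|V\|$. These $Y$ form a $d$-dimensional space. By the min–max principle, $\|L_JY\|\le(\omega/\gamma)\|Y\|$ on $\mathcal S$.

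Hence $\|D(0,Y)\|\le(2\omega/\gamma)\|Y\|$ on $\mathcal S$. Since $D(0,\cdot)$ is a fixed operator with kernel $\mathcal K$, we get $\|P_{\mathcal S}-P_{\mathcal K}\|\le c_1\omega$ for some $c_1=c_1(A_0,\alpha)$.

The matrix $X_0=P_{\mathcal K}G'$ has full rank almost surely. So $\|G'\|_F\|X_0^\dagger\|_2\le c_2(A_0,\alpha)$ with probability at least $1-\alpha$. With $c=\max(\kappa,c_1c_2)$ we obtain $\|X-X_0\|_{X_0}\le\theta$, and (4) gives $\operatorname{err}(X)\le6\theta$. This is all that the proof of Theorem 1 requires of the starting basis. $\square$

We now compare our method with those that, like the first-order algorithm of [1], return a basis of an invariant subspace of $A_\varepsilon$. The example is an $m\times m$ block close to an exceptional point of order $m+1$.

**Proposition 4.** *Let $m\ge2$, $n=m+1$ and $0<g\le1$. With $\mathbf e_i$ the coordinate vectors, set*
$$A_0=\sum_{i=1}^m\mathbf e_i\mathbf e_{i+1}^T+g\,\mathbf e_{n}\mathbf e_{n}^T,\qquad A_\varepsilon=A_0+\varepsilon\,\mathbf e_{n}\mathbf e_1^T,\qquad \lambda_0=0 .$$
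*Then $\kappa\le4m/g$ and $\kappa_\lambda\le3/g$. If $0<\varepsilon\le g^{m+1}$, every full-rank $X\in\mathbb C^{n\times m}$ whose range is invariant under $A_\varepsilon$ has*
$$\operatorname{err}(X)\ge\frac{\varepsilon}{2(2g)^m}.$$

*Proof.* Take $X_0=(\mathbf e_1,\dots,\mathbf e_m)$, so that $\|\cdot\|_{X_0}=\|\cdot\|_F$. Suppose $\|D(\xi,Y)\|_F=1$, and let $y_i$ and $f_i$ be the rows of $Y$ and $D(\xi,Y)$. By subtracting an element of $\mathcal K$ we may assume $y_1=0$. With coordinate rows of length $m$, the equations are
$$f_i=y_{i+1}-y_iJ-\xi\mathbf e_i^T\quad(i\le m),\qquad f_n=y_n(g-J).$$
Induction gives $y_{i+1}=i\xi\mathbf e_i^T+s_i$, where $s_i=\sum_{l\le i}f_lJ^{i-l}$ has norm at most $\sqrt m$. The last equation becomes $gm\xi\mathbf e_m^T=f_n-s_m(g-J)$, so $m|\xi|\le3\sqrt m/g$. Hence $\|y_{i+1}\|\le4\sqrt m/g$ and $\|Y\|_F\le4m/g$. This bounds both condition numbers.

An invariant hyperplane of $A_\varepsilon$ has the form $\{v:w^Tv=0\}$, with $w^TA_\varepsilon=zw^T$. These equations force $w_n\ne0$. With $w_n=1$ they give $z=g+w_m$ and $z^mw_m=\varepsilon$. If $|w_m|\le g$, it follows that $|w_m|\ge x:=\varepsilon/(2g)^m$. If $|w_m|>g$, the same inequality holds because $x\le g$.

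The angle between this hyperplane and the range of $X_0$ thus has tangent at least $x$, and hence sine at least $x/2$. That sine is at most $\operatorname{err}(X)$. $\square$

For this example, Theorem 1 gives an error of at most $5m\varepsilon/g$ whenever $\omega\le g/(800m)$. For a $2\times2$ block, the error therefore improves from order at least $\varepsilon/g^2$ to order at most $\varepsilon/g$. Our range also includes $\varepsilon\gg g^{m+1}$. There all $m+1$ eigenvalues of $A_\varepsilon$ have modulus about $\varepsilon^{1/(m+1)}$, and no $m$ of them form a separate cluster.

## 5. Concluding remarks

Jordan chains of any known structure can be computed to optimal first-order accuracy with solves at one shift, provided that $\kappa(\varepsilon+\sqrt m\,\delta)\le1/200$. Proposition 4 shows that this accuracy can require leaving the invariant subspaces of the given matrix.

Unlike the first-order method of [1], ours uses adjoint solves. The analysis is in exact arithmetic, and we report no numerical experiments. The uniform range relies on the algebraic search in Algorithm 1, whereas the range proved for the elementary Algorithm 3 depends on $A_0$. We do not know whether the uniform range can be reached at a cost polynomial in $m$.

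## Appendix

Here we show that the constants $\kappa$ and $\kappa_\lambda$ in Theorem 1 cannot be lowered, and that a bound on $\theta$ is needed.

**Proposition 5.** *Fix $A_0$ and $\lambda_0$. For all small $\varepsilon$, there are matrices $A_\pm$ with $\|A_\pm-A_0\|_F\le\varepsilon$ that have eigenvalues $\lambda_\pm$ of structure $J$ with $|\lambda_\pm-\lambda_0|\le\kappa_\lambda\varepsilon$, such that the errors of any full-rank $X$ with respect to them satisfy*
$$\max\{\operatorname{err}_+(X),\operatorname{err}_-(X)\}\ge\kappa\varepsilon-O(\varepsilon^2).$$
*There is also a pair obeying the same constraints with $|\lambda_+-\lambda_-|\ge2\kappa_\lambda\varepsilon-O(\varepsilon^2)$. For both pairs, the condition numbers tend to $\kappa$ and $\kappa_\lambda$ as $\varepsilon\to0$.*

The input $A_\varepsilon=A_0$, $\mu=\lambda_0+\varepsilon$, $\delta=(1+\kappa_\lambda)\varepsilon$ is valid for both members of a pair. Every algorithm therefore makes an error of at least $(1-o(1))\kappa\varepsilon$ in the chains for one member of the first pair, with probability at least $1/2$ if it is randomized. The second pair gives the same conclusion for the eigenvalue, with $\kappa_\lambda$ in place of $\kappa$.

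*Proof.* Choose $(\xi,Y)$ with $\|D(\xi,Y)\|_{X_0}=1$ and $\operatorname{dist}_{X_0}(Y,\mathcal K)=\kappa$. Set
$$X_\pm=X_0\pm sY,\qquad \lambda_\pm=\lambda_0\pm s\xi,\qquad A_\pm=A_0-\big(\pm sD(\xi,Y)-s^2\xi Y\big)X_\pm^\dagger .$$
Then $A_\pm X_\pm=X_\pm(\lambda_\pm+J)$ and $\|A_\pm-A_0\|_F=s+O(s^2)$. We take $s=\varepsilon-c\varepsilon^2$, with $c\ge0$ large enough that this norm is at most $\varepsilon$. Each $A_\pm$ has exactly $m$ eigenvalues near $\lambda_0$, so $J$ is its entire structure at $\lambda_\pm$. The condition numbers converge because the linearized operators converge and have constant rank.

We may assume that $e_\pm=\operatorname{err}_\pm(X)$ are both at most $\kappa\varepsilon$. Then $(I+W_\pm)X=X_\pm Z_\pm$, with $\|W_\pm\|_F=e_\pm$ and $Z_\pm\in\mathcal Z$ invertible. Eliminating $X$ gives
$$(I+W)X_+=X_-Z,\qquad Z=Z_-Z_+^{-1},\qquad \|W\|_F\le e_++e_-+O(\varepsilon^2).$$
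It follows that $Z=I+O(\varepsilon)$, and hence
$$WX_0=X_0(Z-I)-2sY+O(\varepsilon^2).$$
Since $X_0(Z-I)\in\mathcal K$, we obtain $\|W\|_F\ge\|WX_0\|_{X_0}\ge2s\kappa-O(\varepsilon^2)$. This proves the first claim. For the second, choose $(\xi,Y)$ with $\|D(\xi,Y)\|_{X_0}=1$ and $|\xi|=\kappa_\lambda$. $\square$

**Proposition 6.** *There is an absolute constant $\theta_1$ such that, even for $2\times2$ blocks, no algorithm has errors bounded by a fixed multiple of $\kappa\varepsilon$, or of $\kappa_\lambda\varepsilon$, with probability greater than $1/2$ on all problems with $\kappa\omega\le\theta_1$.*

*Proof.* Take $m=2$ in Proposition 4, so that $A_0$ is the companion matrix of $z^2(z-g)$. Put $\varepsilon=4g^3/27$. Then $A_1=A_0-\varepsilon\,\mathbf e_3\mathbf e_1^T$ is the companion matrix of $(z-2g/3)^2(z+g/3)$.

Translating the variable by $2g/3$ gives a similarity $I+O(g)$ between $A_1-2g/3$ and the companion matrix of $z^2(z+g)$. The condition-number bounds of Proposition 4 hold for either sign of the corner entry. A similarity changes each norm in (2) by at most its own condition number. So $A_0$ and $A_1$ both have $\kappa,\kappa_\lambda=O(1/g)$ as $g\to0$.

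The input $A_\varepsilon=A_0$, $\mu=\delta=g/3$ is valid for both matrices, with $\kappa\omega=O(1)$ and $\kappa\varepsilon,\kappa_\lambda\varepsilon=O(g^2)$. Their double eigenvalues differ by $2g/3$. Their eigenvectors $(1,0,0)^T$ and $(1,2g/3,4g^2/9)^T$ make an angle of order $g$. Any computed eigenvalue, and any computed chain, therefore has an error of order at least $g$ for one of the two matrices. $\square$
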